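# Root-$n$ Inference on the Distribution of Individual Treatment Effects with Two or Three Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of vector-valued individual treatment effects (ITEs) in a triangular model with a binary endogenous treatment and a binary instrument. The treated outcome vector is assumed to be the gradient of a smooth, strongly convex function of the untreated one. Supports are known, smooth, compact and convex, and densities are smooth and positive. Counterfactuals are imputed by a cross-fitted convex program with no smoothing or regularization parameter. For up to three outcomes, averages of smooth functions of the estimated ITEs are root-$n$ asymptotically normal. After kernel smoothing in its scalar argument, the estimated distribution function of a linear index of the ITE has a root-$n$ Gaussian limit on compact intervals of regular values, and a half-sample bootstrap gives uniform confidence bands. Under the same regularity conditions, our argument yields a central limit theorem for smooth functionals of the exact quadratic optimal matching between two independent samples of equal size. That theorem holds in dimensions up to three and fails in every higher dimension.

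**Keywords:** Distribution of individual treatment effects, triangular models, multiple outcomes, optimal transport, uniform confidence bands

**JEL classification:** C12, C14, C31, C36

## 1 Introduction

Many questions about heterogeneous effects involve several outcomes at once. A retirement plan may raise pension wealth and lower other savings, and one wants to know whether the two changes happen to the same households. This requires the joint distribution of a vector of individual treatment effects (ITEs).

For one outcome, Vuong and Xu (2017) identify ITEs under rank invariance, and Feng, Vuong and Xu (2020) estimate them without tuning parameters. Ma, Marmer and Yu (2025, MMY hereafter) prove that the empirical distribution of these pseudo ITEs has a root-$n$ Gaussian limit. Their proof starts from a pointwise root-$n$ expansion of the estimated counterfactual mapping.

With $k$ outcomes, the standard replacement for an increasing mapping is the gradient of a convex function, that is, an optimal transport map. See Chernozhukov et al. (2017), Torous, Gunsilius and Rigollet (2024), and Galichon and Henry (2026). The pointwise expansion is then lost. Even in a randomized experiment, optimal matching estimates individual effects with errors of order at least $n^{-1/k}$. This paper shows that for $k\le3$ the errors cancel well enough for root-$n$ inference on the distribution.

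Our first contribution concerns the triangular model with an endogenous treatment. We propose a tuning-free estimator of the counterfactual mappings. For smooth positive densities on known smooth convex supports, Theorem 1 gives an asymptotically linear expansion of every smooth functional of the imputed potential outcomes. Theorem 2 and Corollaries 1 and 2 give Gaussian limits and uniform confidence bands (UCBs) for the cumulative distribution function (CDF) and quantiles of a linear index of the ITE. The CDF is smoothed in its scalar argument and considered at regular values. We do not prove a limit theorem for the unsmoothed empirical CDF.

Our second contribution concerns optimal matching itself. Under the same regularity, Theorem 3 is a central limit theorem for the unregularized empirical transport plan between two continuous distributions, integrated against a smooth function, when $k\le3$. The restriction on $k$ is sharp.

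The closest earlier result that we know is due to Goldman and Huesmann (2022). They obtain Gaussian fluctuations of the displacement in dimensions two and three when a Poisson process is transported to Lebesgue measure on a torus. Their work, and that of Ambrosio, Glaudo and Trevisan (2019), justifies a linearization proposed by Caracciolo et al. (2014), and our influence function comes from the same linearization. In our problem both measures are discrete, the population map is not the identity, and noncompliance makes the empirical measures signed.

Other limit theorems cover the transport cost (del Barrio and Loubes, 2019; Hundrieser et al., 2024), finitely supported targets (Sadhu, Goldfeld and Kato, 2024), entropic plans (González-Sanz, Loubes and Niles-Weed, 2022) and kernel-smoothed maps (Manole et al., 2023). Manole et al. (2024) give convergence rates for the exact empirical plan. In recent causal work, Xu, Wang and Nguyen (2026) make asymptotic linearity of the map estimator a condition for inference. We know of no earlier central limit theorem for general smooth functionals of the exact two-sample plan between continuous distributions with $k>1$.

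Section 2 presents the model and the estimator. Section 3 gives the asymptotic theory, Section 4 the bootstrap, and Section 5 the result for matched pairs. Proofs are in the Appendix.

**Notation.** "Smooth" means $C^\infty$ up to the boundary. We write $Pg=\int g\,dP$, and $\Gamma_\#P$ is the image of $P$ under $\Gamma$. The norms $\|\cdot\|_p$ refer to Lebesgue measure, $\|\cdot\|_{\mathrm P}$ is the root mean square of a random variable, and $\rightsquigarrow$ is weak convergence. The outward unit normal is $\mathbf n$. Constants $c,C>0$ may change from line to line. They depend on the data generating process but not on $n$.

## 2 Model and estimation of ITEs

### 2.1 Triangular model

We work within one cell of any discrete covariates. The outcome $Y\in\mathbb R^k$, the treatment $D\in\{0,1\}$ and the instrument $Z\in\{0,1\}$ satisfy
$$Y=Y(D),\qquad Y(0)=\epsilon,\qquad Y(1)=\phi(\epsilon),\qquad D=\mathbb 1(\eta\le s(Z)).$$
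The disturbances $\epsilon$ and $\eta$ may be dependent. The ITE is $\Delta=Y(1)-Y(0)$.

**Assumption 1 (DGP).**

(a) The supports $\Omega_0,\Omega_1$ of $Y(0),Y(1)$ are known compact convex sets with nonempty interiors and smooth boundaries.

(b) $\phi=\nabla\psi$ maps $\Omega_0$ onto $\Omega_1$, where $\psi$ is smooth and has a positive definite Hessian on $\Omega_0$.

(c) $Z$ is independent of $(\epsilon,\eta)$, $p_z=\Pr[Z=z]\in(0,1)$, and $s(0)<s(1)$.

(d) $\Pr[\epsilon\in dx,\ s(0)<\eta\le s(1)]=m(x)\,dx$, where $m$ is smooth and strictly positive on $\Omega_0$. Each of the corresponding densities for always-takers and never-takers is either smooth and strictly positive, or identically zero.

**Assumption 2 (Sampling).** The observations $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d.

For $k=1$, Part (b) is a smooth version of rank invariance. For $k>1$, it allows people to change rank in every coordinate. It remains an identifying assumption, and it depends on the relative units of the outcomes. Its smoothness requirement follows from Part (d) and its analogue for $Y(1)$ when both supports are uniformly convex (Caffarelli, 1996; Urbas, 1997).

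Let $P_{dz}=\Pr[Y\in\cdot\,,D=d\mid Z=z]$, and put
$$\mu_0=P_{00}-P_{01},\qquad \mu_1=P_{11}-P_{10}.$$
These are the complier outcome measures of Imbens and Rubin (1997). Thus $\mu_0=m\,dx$ and $\mu_1=\phi_\#\mu_0$, and $\phi$ is identified by the uniqueness theorem of Brenier (1991).

### 2.2 ITEs and their estimation

For $f:\Omega_d\to\mathbb R$, call $y\in\Omega_{1-d}$ a *slope* of $f$ at $x$ if $f(x')\ge f(x)+y\cdot(x'-x)$ for all $x'\in\Omega_d$. Let $\mathcal F$ be the set of pairs $(f_0,f_1)$ that have a slope at every point and satisfy $f_0(x)+f_1(y)\ge x\cdot y$ on $\Omega_0\times\Omega_1$.

Let $\hat P_{dz}$ and $\hat\mu_d$ be the sample analogues of $P_{dz}$ and $\mu_d$. The signed measures $\hat\mu_0,\hat\mu_1$ have the same total mass, namely the sample first stage. When this is positive, take any measurable solution
$$(\hat f_0,\hat f_1)\in\arg\min_{\mathcal F}\ \{\hat\mu_0f_0+\hat\mu_1f_1\}.\tag{1}$$
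A solution exists because the functions are uniformly Lipschitz. If the first stage is undefined or nonpositive, use a fixed element of $\mathcal F$.

Problem (1) reduces to a finite convex program. Let $n_z$ be the number of observations with $Z_i=z$. Choose $t_i\in\mathbb R$ and $g_i\in\Omega_{1-D_i}$ to minimize $\sum_i(-1)^{D_i+Z_i}t_i/n_{Z_i}$, subject to
$$t_j\ge t_i+g_i\cdot(Y_j-Y_i)\ \text{ if }D_i=D_j,\qquad t_i+t_j\ge Y_i\cdot Y_j\ \text{ if }D_i\ne D_j.$$
Then set
$$\hat f_d(x)=\max_{y\in\Omega_{1-d}}\ \min_{i:D_i=d}\{t_i+y\cdot(x-Y_i)\}.$$
These functions interpolate the $t_i$. They form a pair in $\mathcal F$, because $\hat f_0(x)\ge x\cdot Y_j-t_j$ for every treated $j$, and hence $\hat f_1(y)\ge x\cdot y-\hat f_0(x)$.

We use cross-fitting, as in Chernozhukov et al. (2018). Split the sample into halves, and for observation $i$ solve (1) on the half that does not contain it. Set
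$$\hat Y_i(D_i)=Y_i,\qquad \hat Y_i(1-D_i)=\nabla\hat f_{D_i}(Y_i),\qquad \hat\Delta_i=\hat Y_i(1)-\hat Y_i(0).$$
The gradient exists almost surely. Let $\hat\Pi$ be the empirical distribution of $(\hat Y_i(0),\hat Y_i(1))$, and let $\Pi$ be the distribution of $(Y(0),Y(1))$.

## 3 Asymptotic properties

In Sections 3 and 4, $k\le3$ and
$$r_n=n^{-1/2-\kappa}\log^2n,\qquad \kappa=1/6\ \text{ if }k\le2,\qquad \kappa=1/54\ \text{ if }k=3.$$

### 3.1 Asymptotic Gaussianity of smooth functionals

Let $A=(\nabla^2\psi)^{-1}$ and
$$H_n\chi=\hat\mu_0\chi-\hat\mu_1(\chi\circ\phi^{-1})=\frac1{n_0}\sum_{Z_i=0}\chi(\epsilon_i)-\frac1{n_1}\sum_{Z_i=1}\chi(\epsilon_i),$$
with $H_n=0$ if an arm is empty. For a solution of (1) on the full sample, the linearization error is
$$R(\chi)=H_n\chi-\int_{\Omega_0}mA\nabla\chi\cdot(\phi-\nabla\hat f_0).$$
When $k=3$, the convergence rate of $\nabla\hat f_0$ bounds $R(\chi)$ only by about $n^{-1/3}$.

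The key step is to perturb the sample without changing its distribution. We move the untreated outcomes by $tA\nabla\chi$ and redraw a fraction $O(t)$ of them to restore their law. If $R(\chi)$ were large, this would improve the centered optimal value of (1) by about $tR(\chi)$. Lemma 5 shows that such a perturbation changes that value by only $O(\ell\sqrt{t/n})$, where $\ell$ is the convergence rate of $\nabla\hat f_0$. Balancing this against an $O(t^2)$ remainder gives the rate $(\ell^2/n)^{1/3}$. For $\ell=n^{-1/k}$, this is $o(n^{-1/2})$ exactly when $k<4$. A separate reflection argument controls the boundary.

**Proposition 1.** Under Assumptions 1 and 2 with $k\le3$, every smooth $\chi$ satisfies $\|R(\chi)\|_{\mathrm P}\le C\|\chi\|_{C^2}\,r_n$.

Define $m_d$ by $\Pr[\epsilon\in dx,D=d]=m_d(x)\,dx$. For smooth $h(y_0,y_1)$, let $\bar h(x)=h(x,\phi(x))$, and let $\nabla_dh$ be the gradient in $y_d$ evaluated at $(x,\phi(x))$. Consider the Neumann problem
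$$\int_{\Omega_0}mA\nabla\chi\cdot\nabla w=\int_{\Omega_0}\xi\cdot\nabla w\quad\text{for all }w\in H^1(\Omega_0),\qquad \mathrm E\chi(\epsilon)=0.\tag{2}$$
Let $\chi_h$ be its solution for $\xi=\xi_h=m_1A\nabla_0h-m_0\nabla_1h$. Put $\pi(Z)=\mathbb 1(Z=0)/p_0-\mathbb 1(Z=1)/p_1$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $k\le3$. For every smooth $h$ on $\Omega_0\times\Omega_1$,
$$\Big\|\hat\Pi h-\frac1n\sum_{i=1}^n\{\bar h(\epsilon_i)+\pi(Z_i)\chi_h(\epsilon_i)\}\Big\|_{\mathrm P}\le C\|h\|_{C^3}\,r_n.\tag{3}$$
Consequently $\sqrt n(\hat\Pi h-\Pi h)\rightsquigarrow\mathrm N(0,V_1+V_2)$, where
$$V_1=\mathrm{Var}[\bar h(\epsilon)],\qquad V_2=(p_0^{-1}+p_1^{-1})\,\mathrm E[\chi_h(\epsilon)^2].$$

**Remark 1.** Functions of $y_1-y_0$ give the moments of the ITE, including the covariance between effects on different outcomes. The target is the whole population, not only the compliers. As in MMY, $V_1$ is the variance that would arise if ITEs were observed, and $V_2$ is the cost of estimating them.

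### 3.2 Asymptotic Gaussianity of the CDF and quantiles

Fix $a\in\mathbb R^k$. Let $\delta(x)=a\cdot(\phi(x)-x)$ and $F(v)=\Pr[a\cdot\Delta\le v]$. Call $v$ *regular* if it is a regular value both of $\delta$ and of $\delta|_{\partial\Omega_0}$. For $k=1$, the second condition means $v\notin\delta(\partial\Omega_0)$. By Sard's theorem, the regular values form an open set whose complement has Lebesgue measure zero.

Let $K$ be a Schwartz function with integral one and all higher moments zero. Put $K_b=b^{-1}K(\cdot/b)$ and $\mathcal K_b(v)=\int_{-\infty}^vK_b$. The estimator is
$$\hat F(v)=\frac1n\sum_{i=1}^n\mathcal K_b(v-a\cdot\hat\Delta_i).$$
Let $\chi_{v,b}$ be the function $\chi_h$ for $h=\mathcal K_b(v-a\cdot(y_1-y_0))$. As $b\to0$, the right side of (2) concentrates on the surface $\{\delta=v\}$. The solution develops a jump across that surface but remains square integrable, so the root-$n$ rate survives.

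**Theorem 2.** Suppose Assumptions 1 and 2 hold and $k\le3$. Let $\mathcal V=[\underline v,\overline v]$ consist of regular values, and let $b\asymp n^{-\gamma}$ with $0<\gamma<\kappa/4$. Then $\chi_{v,b}$ has an $L^2$ limit $\chi_v$ for each $v\in\mathcal V$, and
$$\sqrt n(\hat F-F)\rightsquigarrow\mathbb F=\mathbb F_1+\mathbb F_2\quad\text{in }C(\mathcal V).$$
The processes $\mathbb F_1$ and $\mathbb F_2$ are independent, centered and Gaussian, with respective covariances
$$F(v\wedge v')-F(v)F(v')\qquad\text{and}\qquad(p_0^{-1}+p_1^{-1})\,\mathrm E[\chi_v(\epsilon)\chi_{v'}(\epsilon)].$$

**Corollary 1.** Suppose also that $F'>0$ on $\mathcal V$, and let $\mathcal T$ be a compact subinterval of $(F(\underline v),F(\overline v))$. Put $Q=F^{-1}$ and $\hat Q(\tau)=\inf\{v\in\mathcal V:\hat F(v)\ge\tau\}$, with $\inf\emptyset=\overline v$. Then
$$\sqrt n(\hat Q-Q)\rightsquigarrow-\mathbb F(Q)/F'(Q)\quad\text{in }\ell^\infty(\mathcal T).$$

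**Remark 2.** For $k=a=1$, $\chi_v$ is a step function with jumps $(m_1+m_0\phi')/(m|\delta'|)$ at the solutions of $\delta=v$. The limit is then the one in MMY's Theorem 1. The bandwidth enters neither the pseudo ITEs nor the limit. We have not optimized its permitted range.

## 4 Bootstrap inference

### 4.1 Constructing confidence intervals and UCBs

Estimating $V_2$ directly would require estimates of $m$ and $\nabla^2\psi$. Half-sampling avoids this.

**Algorithm 1 (Half-sample UCB).** *Step 1:* Keep each observation independently with probability $1/2$. *Step 2:* Recompute the pseudo ITEs on the retained observations, and compute their smoothed CDF $\hat F^\dagger$ with the original bandwidth. *Step 3:* Let $\hat c$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal V}|\hat F^\dagger-\hat F|$ given the data. *Step 4:* Report $\hat F(v)\pm\hat c$ for $v\in\mathcal V$.

Replacing $\hat F$ by $\hat Q$ gives a UCB on $\mathcal T$. Replacing it by $\hat\Pi h$ gives an interval for $\Pi h$.

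### 4.2 Asymptotic validity

**Corollary 2.** The coverage probability converges to $1-\alpha$ for:

(i) the interval for $\Pi h$, under the conditions of Theorem 1 with $V_1+V_2>0$;

(ii) the UCB for $F$, under the conditions of Theorem 2 with $0<F(v)<1$ for some $v\in\mathcal V$;

(iii) the UCB for $Q$, under the conditions of Corollary 1.

## 5 Extension: matched pairs in experiments

Suppose that everyone complies and that each arm has $N$ observations. The untreated outcomes are $\epsilon_1,\dots,\epsilon_N$, and the treated outcomes are $Y_j=\phi(\tilde\epsilon_j)$. All $\epsilon_i$ and $\tilde\epsilon_j$ are independent with density $m$. Let the permutation $\sigma$ minimize $\sum_i|Y_{\sigma(i)}-\epsilon_i|^2$, and put
$$\tilde\Pi h=\frac1N\sum_{i=1}^Nh(\epsilon_i,Y_{\sigma(i)}).$$
This estimator uses neither sample splitting nor knowledge of the supports.

We split the first-order matching error into a gradient part and a divergence-free part. The gradient part is determined by the two empirical marginals. The divergence-free part is controlled by the same perturbation lemma as before. Let $\chi_h^\circ$ solve (2) with $\xi=-m\nabla_1h$, and let $\ell_N=N^{-1/\max(k,2)}\log N$.

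**Theorem 3.** Suppose Assumption 1(a,b) holds and $m$ is smooth and strictly positive. For every $k$ and every smooth $h$,
$$\tilde\Pi h=\frac1N\sum_{i=1}^N\{\bar h(\epsilon_i)+\chi_h^\circ(\epsilon_i)-\chi_h^\circ(\tilde\epsilon_i)\}+\tilde R,\qquad \|\tilde R\|_{\mathrm P}\le C\|h\|_{C^3}\{\ell_N^2+(\ell_N^2/N)^{1/3}\}.$$

(i) If $k\le3$, then
$$\sqrt N(\tilde\Pi h-\Pi h)\rightsquigarrow\mathrm N\big(0,\ \mathrm{Var}[(\bar h+\chi_h^\circ)(\epsilon)]+\mathrm{Var}[\chi_h^\circ(\epsilon)]\big).$$

(ii) If $k\ge4$, then $\tilde\Pi h-\Pi h=O_p(N^{-2/k}\log^2N)$. For $h=|y_1-y_0|^2$, we have $\tilde R\ge cN^{-2/k}$ with probability tending to one, so the conclusion of (i) fails.

**Remark 3.** The bias of the transport cost used in (ii) is well known; see Manole and Niles-Weed (2024). What the theorem adds is that, for $k\ge4$, no smooth functional does worse, up to logarithms. Part (ii) concerns exact matching and does not exclude root-$n$ estimation by smoothed procedures.

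## Appendix: Proofs

We take $n$ large, since small $n$ can be absorbed into $C$. Put $\ell=n^{-1/\max(k,2)}\log n$. Besides textbook results, we use two published facts.

**(W)** Suppose a density on a bounded convex domain is bounded above and away from zero. For every $q$, with probability $1-O(n^{-q})$, it can be coupled with the empirical measure of $n$ draws so that no point moves more than $C_q(\log n)^{3/4}n^{-1/\max(k,2)}$. For $k\ge2$, this follows from García Trillos and Slepčev (2015, Theorem 1.1). For $k=1$, it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

**(N)** For smooth $\xi$, problem (2) has a unique solution. It is smooth, and $\|\chi\|_{C^2}\le C\|\xi\|_{C^2}$. For $g\in L^2$ with $\int g=0$, the equation $-\mathrm{div}(mA\nabla w)=g$ with $\mathbf n\cdot A\nabla w=0$ has a unique mean-zero solution $w_g$, and $\|w_g\|_{H^2}\le C\|g\|_2$. These are the standard estimates for the conormal problem (Agmon, Douglis and Nirenberg, 1959).

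### A.1 Preliminary lemmas

Define $\psi^*(\phi(x))=x\cdot\phi(x)-\psi(x)$ and $B(x,y)=\psi(x)+\psi^*(y)-x\cdot y$. Taylor's formula gives
$$B(x,\phi(z))=\tfrac12(x-z)^\top M(x,z)(x-z),\tag{4}$$
where $M$ is Lipschitz and uniformly positive definite, with $M(x,x)=\nabla^2\psi(x)$. In particular, $B(x,y)\asymp|y-\phi(x)|^2$.

Call $(u_0,u_1)=(\psi-f_0,\psi^*-f_1)$ *admissible* if $(f_0,f_1)\in\mathcal F$. For such a pair, put
$$\Sigma^0(x,y)=B(x,y)-u_0(x)-u_1(y)\ge0,\qquad G=-u_0-u_1\circ\phi\ge0,\qquad J=\mu_0G.$$
A point $y$ is a slope of $f_0$ at $x$ exactly when $x$ minimizes $\Sigma^0(\cdot,y)$. The symmetric statement holds for $f_1$.

Let $e_0(x)$ be the largest value of $|y-\phi(x)|$ over slopes $y$ of $f_0$ at $x$. Define $e_1$ in the same way, using $f_1$ and $\phi^{-1}$. Both functions are bounded and upper semicontinuous. Put $e_d^\ell(x)=\sup_{|x'-x|\le\ell}e_d(x')$. Integration along a segment gives
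$$|u_d(x')-u_d(x)|\le|x'-x|\,e_d^\ell(x)\qquad\text{if }|x'-x|\le\ell.\tag{5}$$

The first lemma is the usual double conjugation, with a bound on its effect.

**Lemma 1.** Let $\Gamma:\Omega_0\to\Omega_0$, $w_0$ and $w_1$ be continuous, and suppose $\Sigma(x,y)=B(\Gamma x,y)-w_0(x)-w_1(y)\ge0$. There is an admissible pair $(u_0',u_1')$ such that, for all $x,y$,
$$0\le u_0'(\Gamma x)-w_0(x)\le\Sigma(x,y)-\min\Sigma(\cdot,y),$$
$$0\le u_1'(y)-w_1(y)\le\Sigma(x,y)-\min\Sigma(x,\cdot).$$

*Proof.* Set
$$a_1(y)=\min_x\{B(\Gamma x,y)-w_0(x)\},\qquad u_0'(x)=\min_y\{B(x,y)-a_1(y)\},$$
$$a_0(x)=\min_y\{B(x,y)-w_1(y)\},\qquad u_1'(y)=\min_x\{B(x,y)-a_0(x)\}.$$
The functions $\psi-u_0'$ and $\psi^*-u_1'$ are maxima of affine functions with the required slopes. Since $w_1\le a_1$, we have $u_0'\le a_0$, and so $u_0'(x)+u_1'(y)\le B(x,y)$. The stated inequalities follow directly from the four definitions. ∎

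**Lemma 2.** Every admissible pair satisfies $\|e_d^\ell\|_2^2\le C(J+\ell^2)$.

*Proof.* Let $\phi(z)$ be a slope of $f_0$ at $x$, and put $r=|z-x|$. For $w\in\Omega_0$, add the inequalities
$$f_0(w)\ge f_0(x)+\phi(z)\cdot(w-x),\qquad f_1(\phi(w))\ge x\cdot\phi(w)-f_0(x).$$
This gives Fitzpatrick's (1988) inequality
$$G(w)\ge(\phi(z)-\phi(w))\cdot(w-x).$$
By strong convexity, the right side is at least $cr^2$ at $w=(x+z)/2$. It therefore stays above $cr^2$, for a smaller $c$, within distance $cr$ of that point. Since $\Omega_0$ is convex, this neighborhood has volume at least $cr^k$ in $\Omega_0$.

Hence, if $r\ge\ell$, the Hardy–Littlewood maximal function $\mathcal M\sqrt G$ is at least $cr$ at every point within $\ell$ of $x$. Thus $e_0^\ell\le C(\ell+\mathcal M\sqrt G)$, and the maximal inequality proves the claim. The case $d=1$ is symmetric. ∎

From now on $(u_0,u_1)$ corresponds to the solution of (1). Its centered optimal value is
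$$\Phi=\hat\mu_0u_0+\hat\mu_1u_1=\max_{u'\text{ admissible}}\{\hat\mu_0u_0'+\hat\mu_1u_1'\}\ge0.$$
Adding opposite constants to $u_0$ and $u_1$, we assume $\mu_0u_0=0$.

Let $\mathcal E$ be the event that:

- (E1) $|n_z/n-p_z|\le\ell$ and $|\hat P_{dz}(\Omega_d)-P_{dz}(\Omega_d)|\le\ell$ for all $d,z$;
- (E2) whenever $P_{dz}\ne0$, the normalized versions of $\hat P_{dz}$ and $P_{dz}$ have a coupling that moves no point more than $\ell$.

Condition (E1) depends only on the labels $(D_i,Z_i)$ and fails with probability at most $n^{-2}$. Given labels satisfying (E1), fact (W) shows that (E2) fails with probability at most $n^{-2}$. On $\mathcal E$, every continuous $g$ satisfies
$$|(\hat P_{dz}-P_{dz})g|\le C\ell\|g\|_1+C\int\sup_{|x'-x|\le\ell}|g(x')-g(x)|\,dx.\tag{6}$$

**Lemma 3.** On $\mathcal E$, $\ \Phi+J+\|e_d^\ell\|_2^2+\hat P_{dz}e_d^2\le C\ell^2$.

*Proof.* Let $\tilde u_d$ be $u_d$ minus its $\mu_d$-average. The Poincaré inequality gives $\|\tilde u_d\|_2\le C\|e_d\|_2$. By (5), (6) and Lemma 2,
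$$\Phi+\frac{\hat\mu_0(\Omega_0)}{\mu_0(\Omega_0)}J=\sum_d(\hat\mu_d-\mu_d)\tilde u_d\le C\ell(\ell+\sqrt J).$$
This bounds $J$ and $\Phi$. Lemma 2 then bounds $\|e_d^\ell\|_2$, and (E2) gives $\hat P_{dz}e_d^2\le C\|e_d^\ell\|_2^2$. ∎

**Lemma 4.** On $\mathcal E$, $\int_{\partial\Omega_0}G\le C\ell^{14/9}$. Consequently, every $C^1$ vector field $\xi$ satisfies
$$\Big|\int_{\Omega_0}\xi\cdot\nabla G\Big|\le C\|\xi\|_{C^1}\ell^{14/9}.$$

*Proof.* Let $\rho$ be the distance to $\partial\Omega_0$. It is concave, and smooth near the boundary. Let $\nu$ be a smooth compactly supported field that equals $A\nabla\rho/(\nabla\rho^\top A\nabla\rho)$ near the boundary. There $\nu\cdot\nabla\rho=1$. Put $E(s)=\int_{\rho<s}G\,d\mu_0$, and take $\ell^{2/3}\le s\le s_0$, where $s_0$ is a small constant.

*Step 1: reflect the boundary layer.* Let $\Theta x$ be the point reached from $x$ by following $\nu$ for time $\tau(x)=2(s-\rho(x))_+$. Then $\Theta$ fixes $\{\rho\ge s\}$. It maps $\{\rho<s\}$ bijectively onto $\{s<\rho\le2s\}$, with absolute Jacobian $1+O(s)$. Write $\tilde\Theta=\phi\circ\Theta\circ\phi^{-1}$. We claim that, for some constant $\Lambda$,
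$$B(\Theta x,\tilde\Theta y)\le(1+\Lambda s)B(x,y).\tag{7}$$

Write $y=\phi(z)$, $v=x-z$ and $\varsigma=\tau(x)-\tau(z)$. Then $|\varsigma|\le2\min(s,|v|)$, and
$$\Theta x-\Theta z=v+\varsigma\nu(x)+O(s|v|).$$
If $\varsigma>0$, then $\rho(x)<s$, and concavity gives $\varsigma\le-2\nabla\rho(x)\cdot v$. With all coefficients evaluated at $x$,
$$(v+\varsigma\nu)^\top\nabla^2\psi\,(v+\varsigma\nu)-v^\top\nabla^2\psi\,v=\frac{\varsigma(2\nabla\rho\cdot v+\varsigma)}{\nabla\rho^\top A\nabla\rho}\le0.$$
Replacing $\nabla^2\psi(x)$ by $M(x,z)$ changes the left side by $O(\varsigma|v|^2)$. Also $M(\Theta x,\Theta z)=M(x,z)+O(s)$. Thus (4) gives (7). For $\varsigma<0$, evaluate the coefficients at $z$ instead. The case $\varsigma=0$ is immediate.

*Step 2: build a competitor.* By (7), Lemma 1 applies with
$$\Gamma=\mathrm{id},\qquad w_0=(1-\Lambda s)u_0\circ\Theta,\qquad w_1=(1-\Lambda s)u_1\circ\tilde\Theta.$$
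Mark quantities for the resulting pair with primes. Since $u_d'\ge w_d$,
$$J'\le\mu_0(G\circ\Theta)\le J-2E(s)+E(2s)+Cs\ell^2.\tag{8}$$
In particular, $J'\le C\ell^2$, so Lemma 2 gives $\|e_d'^{\,\ell}\|_2\le C\ell$.

Put $g_d=u_d'-(1-\Lambda s)u_d$. The difference $\Sigma(x,y)-(1-\Lambda s)\Sigma^0(\Theta x,\tilde\Theta y)$ is nonnegative. It equals $\Lambda sB(x,y)$ when both points are fixed. Therefore, if $\Theta$ fixes $x$ and $\tilde\Theta$ fixes a slope of $f_0$ at $x$, Lemma 1 gives
$$0\le g_0(x)\le Cs\,e_0(x)^2.\tag{9}$$
This holds at every point within $\ell$ of the complement of
$$S=\{x:\rho(x)\le s+C(\ell+e_0^\ell(x))\}.$$
By Chebyshev's inequality, $|S|\le C(s+\ell^2/s^2)\le Cs$. We may thus assume $|S|\le|\Omega_0|/2$.

The Poincaré inequality shows that $g_0$ is within $C\ell$ of a constant in $L^2$. By (9), that constant is $O(\ell)$. Splitting $\Omega_0$ into $S$ and its complement now gives $\|g_0\|_1\le C\ell\sqrt s$. Use (5) on $S$ and (9) off $S$ in (6), to obtain
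$$|(\hat\mu_0-\mu_0)g_0|\le C\ell^2\sqrt s+C\ell\int_S(e_0^\ell+e_0'^{\,\ell})+Cs\|e_0^\ell\|_2^2\le C\ell^2\sqrt s.$$
The same argument on $\Omega_1$ gives the same bound for $(\hat\mu_1-\mu_1)g_1$.

*Step 3: use optimality.* Optimality gives $\sum_d\hat\mu_dg_d\le\Lambda s\Phi$, while $\sum_d\mu_dg_d=(1-\Lambda s)J-J'$. Hence $J-J'\le C\ell^2\sqrt s$. With (8), this yields
$$\frac{E(s)}s\le\frac{E(2s)}{2s}+\frac{C\ell^2}{\sqrt s}.$$
Sum over dyadic $s$ from $\ell^{2/3}$ to $s_0$, and use $E\le J$ at the top. We obtain $E(\ell^{2/3})\le C\ell^{7/3}$.

*Step 4: pass to the boundary.* Almost everywhere near the boundary,
$$A\nabla\rho\cdot\nabla G=A\nabla\rho\cdot\{\nabla f_0(x)-\phi(x)\}+\nabla\rho\cdot\{\nabla f_1(\phi(x))-x\}.$$
At a boundary point $\bar x$, the vectors $A\nabla\rho$ and $\nabla\rho$ are inward normals to $\Omega_1$ at $\phi(\bar x)$ and to $\Omega_0$ at $\bar x$. The two gradients lie in these convex sets. Comparing $x$ with its nearest boundary point therefore gives $\nu\cdot\nabla G\ge-C\rho$.

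Integrate along the flow of $\nu$ and average over depths up to $t$. This gives
$$\int_{\partial\Omega_0}G\le C\{E(t)/t+t^2\}.$$
Take $t=\ell^{7/9}\le\ell^{2/3}$ to get the first assertion. The second follows from the divergence theorem, $G\ge0$ and $J\le C\ell^2$. ∎

The next lemma is a product form of the sector condition from the theory of nonreversible Markov processes (Varadhan, 1995).

**Lemma 5.** Let $X_i$ be independent points of $\Omega_0$ with densities in $[c,C]$. Suppose $\Gamma:\Omega_0\to\Omega_0$ satisfies $\|w\circ\Gamma-w\|_2\le Ct\|\nabla w\|_2$ for all Lipschitz $w$. Independently across $i$, let $X_i'=\Gamma X_i$, except on an independent event of probability $\varepsilon\le Ct$, on which $X_i'$ is an independent draw from some distribution. Suppose $X_i'$ has the same law as $X_i$. Then every Lipschitz $\Psi$ satisfies
$$\mathrm E\{\Psi(X')-\Psi(X)\}^2\le Ct\sum_i\mathrm E|\nabla_{x_i}\Psi(X)|^2.$$

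*Proof.* Let $v,w$ be Lipschitz, and put $\tilde v=v-\mathrm Ev(X_i)$. Equality of the laws gives
$$\mathrm E[v(X_i)\{w(X_i)-w(X_i')\}]=(1-\varepsilon)\mathrm E[\tilde v(X_i)\{w(X_i)-w(\Gamma X_i)\}]+\varepsilon\,\mathrm{Cov}[v(X_i),w(X_i)].$$
By the Poincaré inequality, this is at most $Ct\|\nabla v\|_2\|\nabla w\|_2$.

Let $X^{[i]}$ be $X$ with its first $i$ coordinates replaced by those of $X'$. Each $X^{[i]}$ has the law of $X$, so
$$\mathrm E\{\Psi(X')-\Psi(X)\}^2=2\sum_i\mathrm E\big[\Psi(X)\{\Psi(X^{[i-1]})-\Psi(X^{[i]})\}\big].$$
In the $i$th term, condition on the other pairs $(X_j,X_j')$ and apply the one-coordinate bound. Cauchy–Schwarz then bounds that term by $Ct\,\mathrm E|\nabla_{x_i}\Psi(X)|^2$. ∎

### A.2 Proof of Proposition 1

Set $t=(\ell^2/n)^{1/3}$. Suppose first that $\|\chi\|_{C^2}\le C$ and that $\beta=A\nabla\chi$ points inward, with $\beta\cdot\mathbf n\le-c$ on $\partial\Omega_0$. For $0\le s\le t$, the map $\Gamma_s=\mathrm{id}+s\beta$ sends $\Omega_0$ injectively into itself, with Jacobian $1+O(s)$. Write $\Gamma=\Gamma_t$. Integrating over $s$ shows that $\Gamma$ satisfies the condition in Lemma 5.

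*Step 1: perturb the sample.* Condition on labels satisfying (E1). The untreated outcomes in arm $z$ are i.i.d. from $Q_z$, the normalized version of $P_{0z}$. Any arm with $P_{0z}=0$ is omitted here. The density of $Q_z$ is smooth and positive, so $(1-\lambda t)\Gamma_\#Q_z\le Q_z$ for some constant $\lambda$.

Independently for each untreated observation, move $Y_i$ to $\Gamma Y_i$ with probability $1-\lambda t$. Otherwise redraw it from
$$\{Q_z-(1-\lambda t)\Gamma_\#Q_z\}/(\lambda t).$$
This preserves its law. Let $\hat\mu_0'$ and $\Phi'$ refer to the perturbed sample.

The value $\Phi$ is a Lipschitz function of the untreated outcomes. At a point of differentiability, holding the optimal pair fixed and using (5) gives $|\nabla_{Y_i}\Phi|\le e_0(Y_i)/n_{Z_i}$. Apply Lemma 5 given the treated outcomes, then average over them using Lemma 3. Off $\mathcal E$, use the boundedness of $e_0$. We get
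$$\|\Phi'-\Phi\|_{\mathrm P}\le C\ell\sqrt{t/n}.\tag{10}$$

Let $\bar\mu$ be the expectation of $\hat\mu_0$ given the labels. Its density is $m+O(\ell)$, and $\Gamma_{s\#}\bar\mu-\bar\mu$ has total variation $O(s)$. By construction,
$$\mathrm E[\hat\mu_0'\mid\text{data}]=\Gamma_\#\hat\mu_0-\lambda t\,\Gamma_\#(\hat\mu_0-\bar\mu)+(\bar\mu-\Gamma_\#\bar\mu).\tag{11}$$

*Step 2: build a competitor.* Work on $\mathcal E$, where $u_0$ and $u_1$ are bounded. Taylor's formula for $\chi\circ\phi^{-1}$ gives
$$A(x)\nabla\chi(x)\cdot(\phi(x)-y)=\chi(x)-\chi(\phi^{-1}(y))+O(B(x,y)).\tag{12}$$
Since $\nabla_xB=\phi(x)-y$, there is a constant $\Lambda$ such that
$$\big|B(\Gamma x,y)-B(x,y)-t\{\chi(x)-\chi(\phi^{-1}(y))\}\big|\le\Lambda\{tB(x,y)+t^2\}.$$
Take
$$w_0=(1-\Lambda t)u_0+t\chi-\Lambda t^2,\qquad w_1=(1-\Lambda t)u_1-t\,\chi\circ\phi^{-1}.$$
The function $\Sigma$ of Lemma 1 then satisfies $0\le\Sigma-(1-\Lambda t)\Sigma^0\le2\Lambda(tB+t^2)$. Evaluating that lemma's bounds at slopes gives an admissible pair with
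$$|u_0'\circ\Gamma-w_0|\le C(te_0^2+t^2),\qquad|u_1'-w_1|\le C(te_1^2+t^2).\tag{13}$$
In particular, $u_0'\circ\Gamma$ and $u_0'$ are both uniformly within $Ct$ of $u_0$.

*Step 3: evaluate the competitor.* The pair depends only on the original data. Hence
$$\mathrm E[\Phi'\mid\text{data}]\ge\mathrm E[\hat\mu_0'\mid\text{data}]\,u_0'+\hat\mu_1u_1'.$$
We treat the three terms of (11) in turn. First, (13) and Lemma 3 give
$$\hat\mu_0(u_0'\circ\Gamma)+\hat\mu_1u_1'=\Phi+tH_n\chi+O(t\ell^2+t^2).$$
Second, (E2) and (5) give $(\hat\mu_0-\bar\mu)u_0=O(\ell^2)$. Hence
$$\lambda t(\hat\mu_0-\bar\mu)(u_0'\circ\Gamma)=O(t\ell^2+t^2).$$
Third, the total variation bound and the boundedness of $\nabla u_0$ give
$$\begin{aligned}(\bar\mu-\Gamma_\#\bar\mu)u_0'&=(\bar\mu-\Gamma_\#\bar\mu)u_0+O(t^2)\\&=-\int_0^t(\Gamma_{s\#}\bar\mu)(\beta\cdot\nabla u_0)\,ds+O(t^2)\\&=-t\int m\beta\cdot\nabla u_0+O(t\ell^2+t^2).\end{aligned}$$
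Since $\nabla u_0=\phi-\nabla\hat f_0$, we have shown that on $\mathcal E$,
$$R(\chi)\le t^{-1}\{\mathrm E[\Phi'\mid\text{data}]-\Phi\}+C(\ell^2+t).$$
By (10) and the choice of $t$,
$$\|R(\chi)_+\mathbb 1_{\mathcal E}\|_{\mathrm P}\le C(\ell^2+t).\tag{14}$$

*Step 4: the opposite inequality.* The model and estimator are symmetric under exchanging the labels $0$ and $1$ for both $D$ and $Z$. Apply Steps 1–3 on $\Omega_1$ to $\chi\circ\phi^{-1}$. The associated field is the image of $\beta$ under $\phi$, so it also points inward. The quantity corresponding to $R(\chi)$ is
$$-H_n\chi-\int m\beta\cdot\nabla(u_1\circ\phi)=-R(\chi)+\int m\beta\cdot\nabla G.$$
Its positive part obeys (14), and Lemma 4 bounds the last integral. Since $R(\chi)$ is bounded off $\mathcal E$,
$$\|R(\chi)\|_{\mathrm P}\le C(\ell^{14/9}+t+n^{-1})\le Cr_n.$$

Finally, let $\chi$ be any smooth function with $\|\chi\|_{C^2}\le1$. Fix a smooth $\chi_*$ equal to a large multiple of $\rho$ near the boundary. Both $\chi_*$ and $\chi+\chi_*$ satisfy the inward condition. Linearity of $R$ completes the proof. ∎

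### A.3 Proof of Theorem 1

Assume $\|h\|_{C^3}\le1$, so that $\|\chi_h\|_{C^2}\le C$ by (N). Fix one half of the sample as the training half, and condition on it. When $\mathcal E$ holds for that half, the difference $h(\hat Y_i(0),\hat Y_i(1))-\bar h(\epsilon_i)$ has conditional second moment $O(\ell^2)$. Its average over the other half is therefore within $O(\ell/\sqrt n)$ of its conditional mean, in root mean square.

By Taylor's formula, that mean is
$$-\int m_0\nabla_1h\cdot\nabla u_0-\int m_1\nabla_0h\cdot(\nabla u_1)\circ\phi+O(\ell^2).$$
Now $(\nabla u_1)\circ\phi=-A(\nabla u_0+\nabla G)$. By Lemma 4 and (2), the mean equals
$$\int\xi_h\cdot\nabla u_0+O(\ell^{14/9})=H\chi_h-R(\chi_h)+O(\ell^{14/9}),$$
where $H$ and $R$ are computed on the training half.

Proposition 1 bounds $R(\chi_h)$. By (E1), $H\chi_h$ differs from the training average of $\pi(Z_i)\chi_h(\epsilon_i)$ by $O(\ell/\sqrt n)$ in root mean square. The complement of $\mathcal E$ contributes $O(n^{-1})$. Exchanging the halves and averaging proves (3).

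The two summands in (3) are uncorrelated because $\mathrm E[\pi(Z)\mid\epsilon]=0$. The central limit theorem gives the stated limit. ∎

### A.4 Proof of Theorem 2

Constants may now also depend on $a$, $K$ and $\mathcal V$.

*Step 1: remainder and bias.* Let $h_v=\mathcal K_b(v-a\cdot(y_1-y_0))$, and let $U(v)$ be the remainder in (3) for $h_v$. The remainder is linear in $h$, and $\|h_v\|_{C^3}+\|\partial_vh_v\|_{C^3}\le Cb^{-4}$. Hence
$$\mathrm E\sup_{\mathcal V}|U|\le\mathrm E|U(\underline v)|+\int_{\mathcal V}\mathrm E|U'(v)|\,dv\le Cb^{-4}r_n=o(n^{-1/2}).$$

Take an open interval $\mathcal U\supset\mathcal V$ of regular values. Near each point of $\delta^{-1}(\mathcal U)$ there are smooth coordinates whose first coordinate is $\delta$. At boundary points, they can also be chosen to flatten the boundary. Integrating out the other coordinates shows that $F$ is smooth on $\mathcal U$. Thus the bias $K_b*F-F$ is $O(b^j)$ on $\mathcal V$ for every $j$.

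*Step 2: isolate the jump.* The field in (2) is $K_b(v-\delta)\xi$, where $\xi=(m_1A+m_0I)a$. Let $\omega$ be a smooth cutoff, compactly supported in $\mathcal U$ and equal to one near $\mathcal V$. Decompose
$$\omega(\delta)\xi=\theta\,mA\nabla\delta+\zeta,\qquad\zeta\cdot\nabla\delta=0,$$
with $\theta$ and $\zeta$ smooth and compactly supported in $\delta^{-1}(\mathcal U)$. Write
$$\chi_{v,b}=-\theta\,\mathcal K_b(v-\delta)+\tilde\chi_{v,b}+\text{constant},\qquad\int\tilde\chi_{v,b}=0.\tag{15}$$

For $w\in H^2$, let $L_w(s)$ be the sum of $\int_{\delta\le s}mA\nabla\theta\cdot\nabla w$ and the density at $s$ of the signed measure
$$\delta_\#\big(-w\,\mathrm{div}\zeta\,dx+w\,\zeta\cdot\mathbf n\,dS\big),$$
where $dS$ is surface measure on $\partial\Omega_0$. Substitute (15) into (2), and integrate the $\zeta$ term by parts using $\zeta\cdot\nabla\delta=0$. This gives
$$\int mA\nabla\tilde\chi_{v,b}\cdot\nabla w=(K_b*L_w)(v)+\int K_b(v-\delta)(1-\omega(\delta))\,\xi\cdot\nabla w.\tag{16}$$
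On $\mathcal V$, the last integral and its $v$-derivative are $O(b^j\|w\|_{H^1})$ for every $j$.

In the coordinates of Step 1, integrating out all variables except $\delta$ is bounded from $H^q$ to $H^q(\mathbb R)$. The trace of $w$ lies in $H^{3/2}(\partial\Omega_0)$. So the density in the definition of $L_w$ lies in $H^{3/2}(\mathbb R)\subset C^{3/4}(\mathbb R)$; for $k=1$ it is zero. The other summand has its derivative in $H^1(\mathbb R)$ and is therefore Lipschitz. We conclude that
$$\|L_w\|_{C^{3/4}}\le C\|w\|_{H^2}.$$

Now take $w=w_g$ from (N), so that the left side of (16) is $\int\tilde\chi_{v,b}\,g$. By the Riesz representation theorem, there is a mean-zero $\tilde\chi_v\in L^2$ with $\int\tilde\chi_v\,g=L_{w_g}(v)$ for all mean-zero $g$. Duality gives
$$\|\tilde\chi_{v,b}-\tilde\chi_v\|_2\le Cb^{3/4},\qquad\|\tilde\chi_{v,b}-\tilde\chi_{v',b}\|_2\le C|v-v'|^{3/4}.\tag{17}$$
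In particular, $\chi_{v,b}$ converges in $L^2$ to the centered version $\chi_v$ of $-\theta\,\mathbb 1(\delta\le v)+\tilde\chi_v$.

*Step 3: weak convergence.* By Step 1, $\sqrt n(\hat F-F)$ is uniformly within $o_p(1)$ of the empirical process of
$$\iota_{v,b}=\mathcal K_b(v-\delta(\epsilon))-\mathrm E\mathcal K_b(v-\delta(\epsilon))+\pi(Z)\chi_{v,b}(\epsilon).$$
Insert (15), centering each of its two nonconstant terms.

The terms containing $\mathcal K_b$ are convolutions with $K_b$ of empirical processes indexed by $\mathbb 1(\delta\le s)$, with bounded weights. These classes are Donsker, and their indexing maps are $L^2$-continuous on $\mathcal U$. Convolution therefore changes the processes by $o_p(1)$, uniformly on $\mathcal V$.

By (17), the remaining process has increments with second moments at most $C|v-v'|^{3/2}$. It is tight by Kolmogorov's criterion. The finite-dimensional limits follow from $L^2$ convergence and the central limit theorem. The two Gaussian components are uncorrelated, and hence independent. ∎

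### A.5 Proofs of the corollaries

*Corollary 1.* Uniform consistency of $\hat F$ and $F'>0$ give uniform consistency of $\hat Q$. Since $\hat F$ is continuous, $\hat F(\hat Q(\tau))=\tau$ on $\mathcal T$ with probability tending to one. Then $F(\hat Q)-F(Q)=-(\hat F-F)(\hat Q)$. The mean value theorem and asymptotic equicontinuity give, uniformly on $\mathcal T$,
$$\sqrt n(\hat Q-Q)=-\sqrt n(\hat F-F)(Q)/F'(Q)+o_p(1).\qquad∎$$

*Corollary 2.* Let $W_i=1$ if observation $i$ is retained, and $W_i=-1$ otherwise. Given the $W_i$, the retained observations form an i.i.d. sample, whose size is $n/2+O_p(\sqrt n)$. The preceding expansions apply to it. Subtracting the expansion for the full sample gives, uniformly on $\mathcal V$,
$$\sqrt n(\hat F^\dagger-\hat F)(v)=n^{-1/2}\sum_iW_i\,\iota_{v,b}(\epsilon_i,Z_i)+o_p(1).$$

The argument of Step 3 in Section A.4 also applies with these bounded multipliers. Hence $\sqrt n(\hat F-F)$ and two independently drawn bootstrap processes converge jointly to three independent copies of $\mathbb F$.

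We finish with the argument of Hoeffding (1952). Let $\mathcal L$ be the CDF of $\sup_{\mathcal V}|\mathbb F|$. It is continuous and strictly increasing on $[0,\infty)$, because $\mathbb F$ is a nonzero centered Gaussian element of $C(\mathcal V)$. At each $u$, the conditional CDF of the bootstrap supremum has mean tending to $\mathcal L(u)$ and second moment tending to $\mathcal L(u)^2$. It therefore converges in probability to $\mathcal L(u)$. Thus $\sqrt n\,\hat c\to_p\mathcal L^{-1}(1-\alpha)$, which proves (ii).

Parts (i) and (iii) follow in the same way, from (3) and from the quantile expansion above. ∎

### A.6 Proof of Theorem 3

Assume $\|h\|_{C^3}\le1$, and write $\ell=\ell_N$ and $\chi=\chi_h^\circ$. The costs $B$ and $|x-y|^2/2$ differ only by a function of $x$ plus a function of $y$. So $\sigma$ also attains
$$\Phi=\min_{\sigma'}\frac1N\sum_iB(\epsilon_i,Y_{\sigma'(i)}).$$
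Apply (W) to both samples and compose the couplings. By Birkhoff's theorem and (4), $\Phi\le C\ell^2$ outside an event of probability $O(N^{-2})$. Hence $\|\Phi\|_{\mathrm P}\le C\ell^2$.

Put $\beta=-\nabla_1h-A\nabla\chi$. By (2) and (N),
$$\mathrm{div}(m\beta)=0,\qquad\beta\cdot\mathbf n=0\ \text{ on }\partial\Omega_0,\qquad\|\beta\|_{C^1}\le C.$$
Expand $h$ in its second argument and use (12), which requires no boundary condition. Because $\sigma$ is a permutation, we get
$$\tilde R=T+O(\Phi),\qquad T=\frac1N\sum_i\beta(\epsilon_i)\cdot\{\phi(\epsilon_i)-Y_{\sigma(i)}\}.$$

The flow $\Gamma_t$ of $\beta$ preserves $\Omega_0$ and $m\,dx$. Let $\Phi_t$ be the optimal value after each $\epsilon_i$ is replaced by $\Gamma_t\epsilon_i$. Keeping the matching $\sigma$ shows that $\Phi_{\pm t}\le\Phi\pm tT+Ct^2$. Thus, for $t>0$,
$$|T|\le Ct+t^{-1}\max_\pm|\Phi_{\pm t}-\Phi|.$$
Almost everywhere, $\nabla_{\epsilon_i}\Phi=\{\phi(\epsilon_i)-Y_{\sigma(i)}\}/N$, so $\sum_i|\nabla_{\epsilon_i}\Phi|^2\le C\Phi/N$. Apply Lemma 5 with $\varepsilon=0$, given the treated sample. It yields
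$$\|\Phi_{\pm t}-\Phi\|_{\mathrm P}\le C\ell\sqrt{t/N}.$$
Choosing $t=(\ell^2/N)^{1/3}$ proves the bound on $\tilde R$. Part (i) and the upper bound in (ii) follow.

For the lower bound, write
$$|y-x|^2=2B(x,y)+\{|x|^2-2\psi(x)\}+\{|y|^2-2\psi^*(y)\}.$$
The remainder $\tilde R$ vanishes for functions of $x$ alone or of $y$ alone. For $h=B$, both $\bar h$ and $\chi_h^\circ$ vanish. Therefore $\tilde R=2\Phi$ when $h=|y-x|^2$.

For small $c$, the balls of radius $cN^{-1/k}$ around the $\tilde\epsilon_j$ have total probability at most $1/2$. With probability tending to one, at least a third of the $\epsilon_i$ lie outside all of them. Then $\Phi\ge cN^{-2/k}$ by (4). ∎
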